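# A SHORT PROOF OF THE YANG–STUFKEN THEOREMS ON SUPPORT POINTS FOR NONLINEAR MODELS WITH TWO PARAMETERS

Claude

*Autonomous unpublished manuscript*

*Abstract.* Yang and Stufken showed that, in the usual two-parameter models for binary, count and enzyme kinetics data, every design is dominated in the Loewner ordering by a design on two or three points of a prescribed form. We give a short proof of all five of their theorems, for constrained and unconstrained design regions. Instead of increasing one entry of the information matrix, we reproduce the whole matrix with no more observations. The new support points are then given by explicit formulas, and the comparison needs only Taylor's formula and a tangent line. The condition to be checked for a model is the sign of one third derivative.

*Key words and phrases.* Locally optimal design, complete class, Loewner order, binary response, Poisson model, Michaelis–Menten model.

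**1. Introduction.** The search for a locally optimal design in a nonlinear model becomes much easier once the number and arrangement of the support points are known. Yang and Stufken (2009), abbreviated YS below, settled this for the standard two-parameter models. Their results are stated in the Loewner ordering, so they apply to all the common optimality criteria at once. The central ones, Theorems 1–3, concern binary responses.

The proof in YS rests on a lemma that replaces two support points by an endpoint and one new point, which is defined implicitly. The lemma requires a long sequence of derivative computations. It is applied repeatedly on each side of the origin, and further exchanges and continuity arguments join the two sides.

Yang (2010) and Yang and Stufken (2012) extended the lemma to more parameters. The shortest derivations that we know, by Dette and Melas (2011) and Dette and Schorning (2013), obtain it from the theory of principal representations for Chebyshev systems. That theory does not apply directly to Theorems 1 and 3. In the notation of Section 2, it requires $1,\Psi,c\Psi,c^2\Psi$ to be a Chebyshev system. This fails when $\Psi$ is even and the origin is interior to the region, because some nontrivial combination of $1,\Psi,c^2\Psi$ vanishes at four points $\pm a,\pm b$. For those two theorems we know of no proof other than the original one.

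Our strategy is to keep the entire information matrix fixed and to reduce the number of observations. This amounts to matching a mean and a variance, which can be done in closed form. The proof treats all support points at once and uses no moment space theory. The conditions on the models, whose verification YS leave to the reader, are checked in a few lines.

Several ingredients are old. Reproducing an information matrix on fewer points is the idea of de la Garza (1954). Bounding an integral by means of a touching polynomial is the classical method of Chebyshev and Markov [see Karlin and Studden (1966b)]. The reciprocal $1/\Psi$ is used by Karlin and Studden (1966a), by Biedermann, Dette and Zhu (2006) and by Dette and Melas (2011, Section 4). Mathew and Sinha (2001) compared arbitrary designs with symmetric two-point designs in the logistic model. What we add is the explicit choice of points in Lemmas 1 and 2, together with short comparisons that work across the origin.

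Section 2 introduces the models, and Section 3 proves the two lemmas. The five theorems are deduced in Sections 4 and 5, and Section 6 contains a brief discussion. The Appendix gives a short proof of the general reduction lemma of YS, although the theorems no longer depend on it.

**2. Models and information matrices.** After a change of the explanatory variable, a design is written as $\xi=\{(c_i,\omega_i),\,i=1,\dots,k\}$. The points $c_i$ are distinct and lie in a region $[D_1,D_2]$, and the weights $\omega_i$ are positive with sum 1. An endpoint of the region may be infinite, in which case it is omitted. As in YS, a design that is *based on* certain points may give some of them weight zero.

In the models below, the information matrix for the parameters $(\alpha,\beta)$ is $T^{\mathsf T}C_\xi T$, where $T$ does not depend on the design and

$$C_\xi=\sum_{i=1}^k\omega_i\Psi(c_i)\begin{pmatrix}1&c_i\\ c_i&c_i^2\end{pmatrix} \tag{2.1}$$

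for a positive function $\Psi$. We say that $\xi^*$ *dominates* $\xi$ if $C_{\xi^*}-C_\xi$ is nonnegative definite. Throughout, $g=1/\Psi$.

EXAMPLE 1. For a binary response with success probability $P(c)$, where $c=\alpha+\beta x$, we have $g=P(1-P)/(P')^2$. With $\Phi$ and $\phi$ the standard normal distribution function and density, the four models of interest are as follows.

| Model | $g(c)$ |
|---|---|
| logistic | $2+2\cosh c$ |
| probit | $\Phi(c)\{1-\Phi(c)\}/\phi^2(c)$ |
| double exponential | $2e^{\lvert c\rvert}-1$ |
| double reciprocal | $(1+\lvert c\rvert)^2(1+2\lvert c\rvert)$ |

EXAMPLE 2. For a Poisson response with mean $e^c$, where $c=\alpha+\beta x$, we have $g(c)=e^{-c}$.

EXAMPLE 3. In the Michaelis–Menten model, the response is normal with constant variance and mean $c=\alpha x/(\beta+x)>0$. Here $g(c)=c^{-2}$.

**3. The two tools.** Fix a design $\xi$ with $k\ge2$. Let $\mu$ be the measure with mass $\mu_i=\omega_i\Psi(c_i)$ at $c_i$, and put $m_j=\int c^j\,d\mu$. The entries of $C_\xi$ are $m_0,m_1,m_2$, and $\int g\,d\mu=1$.

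Call a nonnegative, finitely supported measure $\mu^*$ on the design region a *replacement* if

$$\int c^j\,d\mu^*=m_j\quad(j=0,1,2)\qquad\text{and}\qquad \kappa:=\int g\,d\mu^*\le\int g\,d\mu=1 .$$

The weights $g(c)\mu^*(\{c\})/\kappa$ then define a design $\xi^*$ with the same support as $\mu^*$, and

$$C_{\xi^*}=\kappa^{-1}C_\xi . \tag{3.1}$$

Hence $\xi^*$ dominates $\xi$, and it suffices to find replacements with the right support.

LEMMA 1. (a) *Suppose that $D_1$ is finite, $g\in C^3[D_1,D_2]$ and $g'''\ge0$. Then there is a replacement supported on $D_1$ and one other point.*

(b) *Suppose that $g\in C^3(\mathbb R)$ is even, $g'''\ge0$ on $(0,\infty)$, and $-D_1\le D_2$. Then there is a replacement supported either on two points $\pm v$, or on $D_1$ and a point $v\in(-D_1,D_2]$.*

PROOF. Let $E$ denote expectation under $\mu/m_0$, and let $m$ and $\sigma^2>0$ be the mean and variance of $c$. Put $d=(Ec^2)^{1/2}>|m|$. Choose

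$$u=D_1\ \text{ in (a)},\qquad u=\max\{D_1,-d\}\ \text{ in (b)},$$

so that $u<m$, and define

$$v=m+\frac{\sigma^2}{m-u}=\frac{E[c(c-u)]}{E[c-u]}=-u+\frac{d^2-u^2}{m-u}. \tag{3.2}$$

The distribution on $\{u,v\}$ with mean $m$ has variance $(m-u)(v-m)=\sigma^2$. Multiplying it by $m_0$ gives a measure $\mu^*$ with moments $m_0,m_1,m_2$.

If $u=D_1$, then (3.2) shows that $v$ is a weighted average of the $c_i$, so $v\le D_2$. In (b), either $u=-d$, and then $v=d\le\max|c_i|\le D_2$; or $u=D_1\in(-d,d)$, and then $v>-D_1$ by (3.2). Thus the support of $\mu^*$ has the required form.

To compare the integrals of $g$, expand $g$ at $v$:

$$g(c)=g(v)+g'(v)(c-v)+R(c)(c-v)^2,\qquad R(c)=\int_0^1(1-t)\,g''\big(v+t(c-v)\big)\,dt .$$

Let $q$ be the polynomial of degree at most two obtained by putting the constant $R(u)$ in place of $R(c)$. Then $q=g$ at $u$ and at $v$. It suffices to show that

$$R(c_i)\ge R(u)\quad\text{for all } i, \tag{3.3}$$

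for then $q(c_i)\le g(c_i)$, and $\int g\,d\mu^*=\int q\,d\mu^*=\int q\,d\mu\le\int g\,d\mu$. Now

$$R'(c)=\int_0^1t(1-t)\,g'''\big(v+t(c-v)\big)\,dt . \tag{3.4}$$

In (a) this is nonnegative and $c_i\ge u$, so (3.3) holds.

In (b), substitute $z=v+t(c-v)$ and use that $g'''$ is odd. With $K(z)=\max\{0,\,-z^2+(c+v)z-cv\}$, we obtain

$$|c-v|^3R'(c)=\int_{-\infty}^{\infty}K(z)g'''(z)\,dz=\int_0^\infty\{K(z)-K(-z)\}\,g'''(z)\,dz .$$

For $z>0$, the difference in braces is zero or has the sign of $c+v$. So $R$ is nonincreasing to the left of $-v$ and nondecreasing to the right of it. Since either $u=-v$ or $-v<u=D_1\le c_i$, (3.3) follows. □

If $g$ has a corner at the origin, we allow the origin as a third point.

LEMMA 2. *Suppose that $g$ is even, that its restriction to $[0,\infty)$ is $C^3$ with $g'''\ge0$, and that $0<-D_1\le D_2$. Then there is a replacement whose support is contained either in a set $\{-v,0,v\}$, or in a set $\{D_1,0,v\}$ with $v\in(-D_1,D_2]$.*

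PROOF. All sums below run over the nonzero $c_i$. Put $\nu_i=\mu_i|c_i|$, and let $N_+$ and $N_-$ be the sums of the $\nu_i$ over the positive and the negative $c_i$. Then $m_1=N_+-N_-$ and $m_2=\sum\nu_i|c_i|$. Let $d=m_2/(N_++N_-)$, which is a weighted average of the $|c_i|$. We choose $0<y\le v$ with

$$N_-y+N_+v=m_2 . \tag{3.5}$$

If $d\le-D_1$, take $y=v=d$. Otherwise $N_+>0$; take $y=-D_1$ and solve (3.5) for $v$. In this case $v>d>-D_1$. Also $v\le D_2$, because $|c_i|\le y$ for negative $c_i$ gives $m_2\le N_-y+N_+D_2$.

We claim that every differentiable convex function $f$ on $(0,\infty)$ satisfies

$$N_-f(y)+N_+f(v)\le\sum\nu_if(|c_i|). \tag{3.6}$$

By (3.5), we may subtract $f'(v)t$ from $f(t)$. Then $f$ is smallest at $v$ and nonincreasing on $(0,v]$. Hence $f(|c_i|)\ge f(v)$ for $c_i>0$. Likewise $f(|c_i|)\ge f(y)$ for $c_i<0$, since either $y=v$ or $|c_i|\le y<v$. Summing proves (3.6).

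Let $\mu^*$ have mass $N_-/y$ at $-y$, mass $N_+/v$ at $v$, and the rest of the total mass $m_0$ at $0$. This rest is nonnegative by (3.6) with $f(t)=1/t$. By construction, $\mu^*$ has moments $m_0,m_1,m_2$.

Finally, $h(t)=\{g(t)-g(0)\}/t=\int_0^1g'(st)\,ds$ is convex on $(0,\infty)$, because $g'$ is. So (3.6) gives

$$\int g\,d\mu^*=m_0g(0)+N_-h(y)+N_+h(v)\le m_0g(0)+\sum\nu_ih(|c_i|)=\int g\,d\mu .\qquad\square$$

The reflection $c\mapsto-c$ takes replacements for $g(c)$ to replacements for $g(-c)$. Each lemma therefore has a mirror image. In particular, if $D_2$ is finite and $g'''\le0$, then Lemma 1(a) holds with $D_2$ in place of $D_1$.

**4. Application to binary response models.** All four functions $g$ in Example 1 are even, and their restrictions to $[0,\infty)$ are smooth with $g'''\ge0$. For the logistic, double exponential and double reciprocal models, $g'''$ equals $2\sinh c$, $2e^c$ and $12$ there, respectively.

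For the probit model, we use the classical formula for Mills' ratio,

$$\frac{1-\Phi(c)}{\phi(c)}=\int_0^\infty e^{-cs-s^2/2}\,ds,\qquad c\in\mathbb R .$$

Multiplying its values at $c$ and $-c$, and symmetrizing in the two variables of integration, gives

$$g(c)=\int_0^\infty\!\!\int_0^\infty\cosh\{c(s-t)\}\,e^{-(s^2+t^2)/2}\,ds\,dt .$$

We may differentiate under the integral, and $(s-t)^3\sinh\{c(s-t)\}\ge0$ for $c\ge0$. So again $g'''\ge0$ on $[0,\infty)$.

In the logistic and probit models, $g$ is moreover smooth on all of $\mathbb R$. In the next three theorems, which are numbered as in YS, $\xi$ is any design with $k\ge2$ on the stated region, and the dominating design lies in the same region.

THEOREM 1. *Let the region be $[-D,D]$, where $0<D\le\infty$. In the logistic and probit models, $\xi$ is dominated by a design based on two symmetric points. In the double exponential and double reciprocal models, it is dominated by a design based on two symmetric points and $0$.*

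PROOF. Apply Lemma 1(b) to the first two models and Lemma 2 to the other two. The second alternative in these lemmas cannot occur, because $(-D_1,D_2]$ is empty. □

THEOREM 2. *Let the region be $[D_1,D_2]$, where $D_1\ge0$ or $D_2\le0$. In all four models, $\xi$ is dominated by a design based on two points. One of them is $D_1$ if $D_1\ge0$, and $D_2$ if $D_2\le0$.*

PROOF. Apply Lemma 1(a) or its mirror image. □

THEOREM 3. *Let the region be $[D_1,D_2]$, where $D_1<0<D_2$ and $-D_1\ne D_2$. In the logistic and probit models, $\xi$ is dominated by a design based on one of the following pairs:*

(i) *two symmetric points;*

(ii) *$D_1$ and a point of $(-D_1,D_2]$, if $-D_1<D_2$;*

(iii) *$D_2$ and a point of $[D_1,-D_2)$, if $-D_1>D_2$.*

*In the double exponential and double reciprocal models, the same is true with $0$ added to the pair.*

PROOF. For $-D_1<D_2$, this is Lemma 1(b) for the first two models and Lemma 2 for the other two. For $-D_1>D_2$, use the mirror images. □

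Biedermann, Dette and Zhu (2006) had found the supports (i)–(iii) for $\Phi_p$-optimal designs in the logistic and probit models. In YS, the passage from the symmetric region to Theorem 3 takes a separate and longer argument. Here the only difference is which term attains the maximum in $u=\max\{D_1,-d\}$, or which of the two choices of $y$ is made.

**5. Application to the Poisson and Michaelis–Menten models.** A one-point design already has the form required in the next two theorems, so we may again assume that $k\ge2$.

THEOREM 4. *In the Poisson model on $[D_1,D_2]$, where $D_1<D_2<\infty$, every design is dominated by a design based on $D_2$ and one other point.*

THEOREM 5. *In the Michaelis–Menten model on $[D_1,D_2]$, where $0<D_1<D_2<\infty$, every design is dominated by a design based on $D_2$ and one other point.*

PROOF OF THEOREMS 4 AND 5. We have $g'''(c)=-e^{-c}<0$ and $g'''(c)=-24c^{-5}<0$, respectively. Apply the mirror image of Lemma 1(a). □

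**6. Discussion.** The proof gives a little more than the theorems state. By (3.1), the dominating design can be chosen so that its information matrix is a scalar multiple of the original one. Thus a fraction $\kappa\le1$ of the observations gives the same asymptotic precision for every function of the parameters. The support points, the weights and $\kappa$ are all explicit.

YS ask whether their approach can give complete results when $\Psi$ is not even. The proof of Lemma 1 shows that two points suffice on any region on which $g'''$ is continuous and nondecreasing. To see this, shrink the region to the smallest interval containing the support of $\xi$, and note that $R$ is now convex by (3.4). Let $u$ run from $D_1$ to the value $u_1$ at which (3.2) gives $v=D_2$. The number $\lambda(u)=R'(u)$ depends continuously on $u$, and by (3.4) it is symmetric in the two points $u$ and $v$. If $\lambda(D_1)\ge0$, then (3.3) holds with $u=D_1$. If $\lambda(u_1)\le0$, the mirror image of this argument applies to the pair $u_1,D_2$. Otherwise $\lambda(u)=0$ for some $u$, which then minimizes $R$, and (3.3) holds again.

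This covers the complementary log-log model on every region, since there $g(c)=\sum_{n\ge1}e^{(n-2)c}/n!$ has a positive fourth derivative. We have not treated the skewed logit model.

## APPENDIX

The reduction lemma of YS concerns three general functions, which need not have the form $\Psi,c\Psi,c^2\Psi$. The following proposition contains their Lemmas 1 and 2 and Corollaries 1 and 2, and it does not need their limit condition at $A$. Its mirror image, in which the inequality in (A.1) is reversed and $B$ takes the role of $A$, gives their Lemma 3 and Corollary 3. The proof again uses Markov's touching function.

PROPOSITION A.1. *Let $\Psi_1,\Psi_2,\Psi_3$ be continuous on $[A,B]$ and three times differentiable on $(A,B]$, where $-\infty<A<B\le\infty$. With $\rho=\Psi_2'/\Psi_1'$ and $\tau=\Psi_3'/\Psi_1'$, assume that*

$$\Psi_1'\cdot\rho'\cdot(\tau'/\rho')'<0\quad\text{on }(A,B]. \tag{A.1}$$

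*Let $A<c_1<\dots<c_k\le B$ with $k\ge2$, and let the weights $\omega_i>0$ have sum $W$. Then exactly one pair $(x,w)$ with $x\in(A,B]$ satisfies*

$$\sum\omega_i\Psi_j(c_i)=(W-w)\Psi_j(A)+w\Psi_j(x),\qquad j=1,2. \tag{A.2}$$

*For this pair, $c_1<x<c_k$, $0<w<W$ and*

$$\sum\omega_i\Psi_3(c_i)<(W-w)\Psi_3(A)+w\Psi_3(x). \tag{A.3}$$

*If $k=2$, then $x$ is a strictly decreasing function of $\omega_1/W$. If instead all the weight is on one point $c_i$, the only solution of (A.2) is $(c_i,W)$, and it gives equality in (A.3).*

PROOF. We may assume that $W=1$ and $\Psi_j(A)=0$. Each factor in (A.1) is a derivative without zeros, so it has constant sign by Darboux's theorem. Changing the sign of $\Psi_1$ reverses the first two factors, and changing that of $\Psi_2$ reverses the last two. Neither change affects the conclusions, so we may assume that $\Psi_1'>0$, $\rho'>0$ and $(\tau'/\rho')'<0$.

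Take $\Psi_1$ as the new variable, so that $A=0$ and $\Psi_1(c)=c$. Then $\Psi_2'=\rho$ is strictly increasing, and $\Psi_3'=\tau$ is a strictly concave function of $\rho$.

As $\Psi_2$ is strictly convex and vanishes at $0$, the function $r(c)=\Psi_2(c)/c$ is continuous and strictly increasing for $c>0$. The equations (A.2) are equivalent to

$$wx=\sum\omega_ic_i,\qquad r(x)=\frac{\sum\omega_ic_i\,r(c_i)}{\sum\omega_ic_i}.$$

This gives existence, uniqueness, $c_1<x<c_k$, $w>0$ and the last two assertions. Jensen's inequality gives $\Psi_2(wx)<w\Psi_2(x)$. That is, $r(wx)<r(x)$, and so $w<1$.

Since $x\Psi_2'(x)>\Psi_2(x)$, there are constants $a,b$ for which $f(c)=\Psi_3(c)-ac-b\Psi_2(c)$ satisfies $f(x)=f'(x)=0$. As $f(0)=0$, Rolle's theorem gives a zero $y\in(0,x)$ of $f'$. Now $f'=\tau-a-b\rho$ is a strictly concave function of $\rho$, so it is positive on $(y,x)$ and negative outside $[y,x]$. Hence $f<0$ except at $0$ and $x$. It follows that $\sum\omega_if(c_i)<0=wf(x)$, which by (A.2) is (A.3). □
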